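\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[bookmarks=false,colorlinks=true,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\If}{\widetilde{I}_f}

\title{A Tangent-Line Proof of the Abin--Gohari Criterion for Subadditivity of Mutual $f$-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Abin and Gohari. It states that, on finite alphabets, mutual $f$-information is subadditive over conditionally independent observations if $g(x)=x^2f''(x)$ has $g''<0$ and satisfies a certain nonlinear differential inequality. The original argument computes the Hessians of two nested functionals on the probability simplex. Ours uses Taylor's formula in one variable and tangent lines of a concave function. It also needs a weaker hypothesis. For a convex $f$ with $f(1)=0$ that is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, it is enough that $g$ be concave with slope at least $g(1)/2$ everywhere.
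\end{abstract}

\section{Introduction}

Shannon's mutual information measures dependence by the Kullback--Leibler divergence of a joint law from the product of its marginals. The same comparison can be made with any $f$-divergence~\cite{ali,csiszar}. For a convex $f$ with $f(1)=0$, the result is the mutual $f$-information
\[
\If(X;Y)\triangleq\sum_{x,y}p(x)p(y)\,
f\!\left(\frac{p(x,y)}{p(x)p(y)}\right),
\]
where terms with $p(x)p(y)=0$ are omitted. Every such quantity obeys data processing, but other properties of Shannon's measure depend on $f$. This paper concerns one of them, subadditivity.

\subsection*{Subadditivity of mutual $f$-information}

The property in question is
\begin{equation}
\If(X;YZ)\le \If(X;Y)+\If(X;Z)
\label{eq:sub}
\end{equation}
for all Markov chains $Y\to X\to Z$. It holds for $x\log x$ and for $(x-1)\log x$, and Polyanskiy and Wu~\cite[Section~7.8]{pw} asked for other examples. Abin and Gohari~\cite{ag} supplied them through a criterion on
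\[
g(x)\triangleq x^2f''(x).
\]
Their main theorem, restated as Theorem~\ref{thm:ag} below, gives \eqref{eq:sub} for sufficiently regular $f$ when $g''<0$ and, for some constants $\eta_g>0$ and $\ell_g$ and all $x>0$,
\begin{equation}
g(x)+\frac{2(g'(x)-\eta_g)^2}{-g''(x)}\le 2\eta_g+(x-1)\ell_g .
\label{eq:ag}
\end{equation}

Their proof, the only earlier one we know, has two layers. It writes $\If(X;YZ)-\If(X;Z)$ as the average of a functional of the posterior $p_{X|Z=z}$ and shows that this functional is concave. Its Hessian turns out to be a Jensen gap of a second, variance-like functional. The Hessian of the second functional is then computed and bounded by completing a square.

Our proof needs neither functional, and it takes no derivatives with respect to a distribution. We use \eqref{eq:ag} only to deduce the linear, first-order condition
\begin{equation}
2g'(x)\ge g(1)\qquad\text{for all }x>0,
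\label{eq:slope}
\end{equation}
which together with concavity of $g$ already implies \eqref{eq:sub} (Theorem~\ref{thm:main}). Taylor's formula writes the gap in \eqref{eq:sub} as the expected difference of two one-dimensional integrals. A tangent-line bound gives them a common integrand, so they cancel except on the interval between $1$ and $p(y,z)/(p(y)p(z))$. The remaining integral is estimated directly.

\subsection*{Related work and organization}

The closest work is~\cite{ag}, from which we take the theorem to be proved and the family in Example~\ref{ex}. We do not recover the concavity of the two auxiliary functionals of~\cite{ag}, and we do not treat its separate results on variational $(G,f)$-information.

Three ingredients of our proof have appeared before. First, Abin \emph{et al.}~\cite[Theorem~2]{class} showed that concavity of $g$ makes the $f$-divergence subadditive over product distributions, and Wang and Gohari~\cite[Lemma~8]{wg} apply Jensen's inequality to $g$ for a related purpose. When $Y$ and $Z$ are independent, the interval above shrinks to a point and our proof becomes a Jensen argument of this kind. What we add is the estimate for dependent $Y$ and $Z$. Second, the use of conditional expectations under $p_Xp_{YZ}$ to express $\If(X;YZ)-\If(X;Z)$ is found in~\cite[Section~II-E]{wg}. Third, it is known that $(x-1)\log x$ gives equality in \eqref{eq:sub}; see~\cite{kf} and~\cite[Section~7.8]{pw}. We prove what we need of all three.

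Section~\ref{sec:main} states the results. The proof of the Abin--Gohari theorem consists of Appendices~\ref{app:ag} and~\ref{app:main}. The last two appendices treat a corollary and an example.

\subsection*{Notation}

Alphabets are finite and logarithms are natural. We write $Y\to X\to Z$ if $p_{XYZ}=p_Xp_{Y|X}p_{Z|X}$, and $I(\cdot\,;\cdot)$ for Shannon's mutual information. Integrals are oriented, so that $\int_u^v=-\int_v^u$. For a concave function $h$ on $(0,\infty)$, the symbol $h'$ denotes the right derivative. It satisfies $h(v)\le h(u)+h'(u)(v-u)$ and $\int_u^v h'=h(v)-h(u)$.

\section{Mutual $f$-Information}\label{sec:main}

In this section, $f:[0,\infty)\to\mathbb{R}$ is continuous and convex with $f(1)=0$, it is twice continuously differentiable on $(0,\infty)$, and $g(x)=x^2f''(x)$.

\begin{definition}
The function $f$ is called subadditive if \eqref{eq:sub} holds for every Markov chain $Y\to X\to Z$ on finite alphabets.
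\end{definition}

\begin{theorem}[{\cite[Theorem~1]{ag}}]\label{thm:ag}
Suppose that $f$ has four continuous derivatives on $(0,\infty)$ and that $g''<0$ there. If some $\eta_g>0$ and $\ell_g\in\mathbb{R}$ satisfy \eqref{eq:ag} for all $x>0$, then $f$ is subadditive.
\end{theorem}
\begin{proof}
Appendix~\ref{app:ag} derives this from the next theorem.
\end{proof}

\begin{theorem}\label{thm:main}
If $g$ is concave on $(0,\infty)$ and $2g'(x)\ge g(1)$ for all $x>0$, then $f$ is subadditive.
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:main}.
\end{proof}

For any concave $g$, the slope condition can be met by adding a multiple of $x\log x$ to $f$. This extends the construction in~\cite[Corollary~1]{ag}.

\begin{corollary}\label{cor}
If $g$ is concave, then $f(x)+\alpha x\log x$ is subadditive for every $\alpha\ge f''(1)$. In particular, $Y\to X\to Z$ implies
\[
\If(X;YZ)\le \If(X;Y)+\If(X;Z)+f''(1)I(Y;Z).
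\]
\end{corollary}
\begin{proof}
This is shown in Appendix~\ref{app:cor}.
\end{proof}

\begin{example}\label{ex}
The function
\[
f(x)=x\log x+\beta(\sqrt{x}-1)^2
\]
is subadditive for $0\le\beta\le2$. For $\beta>2/3$ it fails the hypothesis of Theorem~\ref{thm:ag}, so Theorem~\ref{thm:main} is strictly more general.
\end{example}

Both claims are checked in Appendix~\ref{app:ex}.

\appendix

\subsection{Proof of Theorem~\ref{thm:ag}}\label{app:ag}

The function $g$ is concave, and $g\ge0$ because $f$ is convex. Setting $x=1$ in \eqref{eq:ag} gives $g(1)\le2\eta_g$. Hence \eqref{eq:slope} holds, and Theorem~\ref{thm:main} applies, once we show that $g'\ge\eta_g$.

Suppose that $g'(x_0)=\eta_g-\epsilon$ with $\epsilon>0$. For $x\ge x_0$ we have $(g'(x)-\eta_g)^2\ge\epsilon^2$, and the right side of \eqref{eq:ag} is at most $Cx$ for some constant $C>0$. Thus $-g''(x)\ge 2\epsilon^2/(Cx)$ for $x\ge x_0$. Integration gives $g'(x)\to-\infty$, which contradicts $g\ge0$. \hfill$\square$

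\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Discard the symbols $x$ with $p(x)=0$. All arguments of $f$ in \eqref{eq:sub} then lie in $[0,1/\min_x p(x)]$, where $f$ is bounded and continuous. Both sides of \eqref{eq:sub} are therefore continuous in $(p_{Y|X},p_{Z|X})$, and we may assume that all transition probabilities are positive.

\smallskip
\noindent\textbf{Step 1: Normalization.}
Expectations are taken under $p_Xp_{YZ}$, and $\E_X$ averages over $X\sim p_X$ with $(y,z)$ fixed. Define the positive functions
\begin{align*}
a&=\frac{p(x|y)}{p(x)}, & b&=\frac{p(x|z)}{p(x)},\\
c&=\frac{p(y,z)}{p(y)p(z)}, & w&=\frac{b}{c}=\frac{p(z|x)}{p(z|y)}.
\end{align*}
The Markov property gives $aw=p(x|y,z)/p(x)$. Summing against $p(z|y)$, $p(y|z)$ or $p(x)$, we find
\begin{gather}
\E[w\,|\,X,Y]=1,\qquad \E[aw\,|\,X,Z]=b,\label{eq:cond}\\
\E_X[a]=\E_X[aw]=1,\qquad \E_X[w]=1/c.\label{eq:means}
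\end{gather}
Inequality \eqref{eq:sub} says that
\[
\Delta(f)\triangleq\E\bigl[f(aw)-f(a)-f(b)\bigr]\le0 .
\]

Let $J(x)=(x-1)\log x$. By \eqref{eq:cond} and \eqref{eq:means},
\begin{align*}
\E[J(aw)]&=\E\bigl[(aw-1)(\log a+\log b-\log c)\bigr]\\
&=\E[J(a)]+\E[J(b)].
\end{align*}
So $\Delta(f)=\Delta(F)$, where $F=f-\frac12g(1)J$. By hypothesis, the function
\[
h(x)\triangleq x^2F''(x)=g(x)-\tfrac12g(1)(1+x)
\]
is concave and non-decreasing, with $h(1)=0$.

\smallskip
\noindent\textbf{Step 2: Cancelling two Taylor remainders.}
Expand $t\mapsto F(tw)$ about $c$ and $t\mapsto F(t)$ about $1$, and evaluate both at $t=a$:
\begin{align*}
F(aw)-F(b)&=F'(b)(aw-b)+\int_c^a\frac{a-t}{t^2}\,h(tw)\,dt,\\
F(a)&=F'(1)(a-1)+\int_1^a\frac{a-t}{t^2}\,h(t)\,dt.
\end{align*}
The first-order terms have mean zero by \eqref{eq:cond} and \eqref{eq:means}. Let
\[
L(t)\triangleq h(t)+h'(t)(tw-t)
\]
be the tangent line to $h$ at $t$, evaluated at $tw$. Then $L(t)\ge h(tw)$ by concavity, and $\E[L(t)\,|\,X,Y]=h(t)$ by \eqref{eq:cond}. Since $a$ depends only on $(x,y)$, we obtain $\Delta(F)=\E[W]$, where
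\[
W\triangleq\int_c^a\frac{a-t}{t^2}\,h(tw)\,dt-\int_1^a\frac{a-t}{t^2}\,L(t)\,dt.
\]
An integral $\int_u^a(a-t)t^{-2}\phi(t)\,dt$ is non-decreasing in $\phi$, whether $u\le a$ or $u>a$. Hence, if $h(tw)\le M(t)\le L(t)$ for all $t>0$, putting $M(t)$ in both integrals can only increase $W$. This gives
\begin{equation}
W\le\int_1^c\frac{t-a}{t^2}\,M(t)\,dt.
\label{eq:key}
\end{equation}

\smallskip
\noindent\textbf{Step 3: Two choices of $M$.}
Fix $(y,z)$, and with it $c$. It remains to show that $\E_X[W]\le0$.

First take $M=L$. By \eqref{eq:means},
\[
\E_X[(t-a)L(t)]=(t-1)h(t)-\Bigl(1-\frac1c\Bigr)t^2h'(t),
\]
so \eqref{eq:key} yields
\begin{equation}
\E_X[W]\le\int_1^c\frac{t-1}{t^2}\,h(t)\,dt-\Bigl(1-\frac1c\Bigr)h(c).
\label{eq:first}
\end{equation}
Since $(t-1)h(t)\ge0$ for all $t>0$, the right side is non-positive when $c\le1$. Assume now that $c>1$, and set
\[
\delta\triangleq\int_1^c\frac{t-1}{t^2}\,dt-\Bigl(1-\frac1c\Bigr).
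\]
Using $h(t)\le h(c)$ in \eqref{eq:first}, we get
\begin{equation}
\E_X[W]\le h(c)\,\delta.
\label{eq:plus}
\end{equation}

Next let $\sigma=h'(1)$ and take
\[
M(t)=\min\{L(t),\ \sigma(tw-1)\}.
\]
This choice is allowed because $\sigma(tw-1)$ is the tangent line to $h$ at $1$, evaluated at $tw$. For $t\ge1$ we have $h(t)\ge(t-1)h'(t)$ and $0\le h'(t)\le\sigma$, whence $L(t)\ge h'(t)(tw-1)\ge-\sigma$. Thus $0\le M(t)+\sigma\le\sigma tw$, and
\begin{align*}
(t-a)M(t)&=(t-a)(M(t)+\sigma)-\sigma(t-a)\\
&\le\sigma t^2w-\sigma(t-a).
\end{align*}
Now \eqref{eq:key} and \eqref{eq:means} give
\begin{equation}
\E_X[W]\le\sigma\int_1^c\Bigl(\frac1c-\frac{t-1}{t^2}\Bigr)dt=-\sigma\delta.
\label{eq:minus}
\end{equation}
Both $h(c)$ and $\sigma$ are non-negative. Therefore $\E_X[W]\le0$, by \eqref{eq:plus} if $\delta\le0$ and by \eqref{eq:minus} if $\delta>0$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

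Since $g$ is non-negative and concave on $(0,\infty)$, it is non-decreasing. Adding $\alpha x\log x$ to $f$ replaces $g(x)$ by $g(x)+\alpha x$. This function is concave, its slope is at least $\alpha$, and its value at $1$ is $f''(1)+\alpha\le2\alpha$. So Theorem~\ref{thm:main} applies. For the last claim, take $\alpha=f''(1)$ and use the identity
\[
I(X;Y)+I(X;Z)-I(X;YZ)=I(Y;Z),
\]
which holds when $Y\to X\to Z$. \hfill$\square$

\subsection{Details of Example~\ref{ex}}\label{app:ex}

Here $g(x)=x+\frac{\beta}{2}\sqrt{x}$. For $0\le\beta\le2$ it is concave, with $g'\ge1$ and $g(1)\le2$, so Theorem~\ref{thm:main} applies.

Now let $\beta>0$ and suppose that \eqref{eq:ag} holds. As $x\to\infty$, we have $g'(x)\to1$ and $-g''(x)=\frac{\beta}{8}x^{-3/2}$. If $\eta_g\ne1$, the left side of \eqref{eq:ag} grows like $x^{3/2}$, whereas the right side is affine. Hence $\eta_g=1$, and \eqref{eq:ag} at $x=1$ reads $1+\frac32\beta\le2$. This forces $\beta\le2/3$.

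\end{document}
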